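# How Much Is a Relabeling Pass Worth in Return-Conditioned Supervised Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned supervised learning (RCSL) can be made to stitch trajectories by alternately fitting a conditioning function and relabeling returns-to-go. The existing guarantee uses exact maxima and $H-1$ passes, where $H$ is the horizon. We determine what $k$ passes achieve with quantile regression, with expectile regression, and with finitely many trajectories. Our upper and lower bounds hold in every finite deterministic environment with a Markov behavior policy. Quantile regression at level $1-p$ reaches the behavior return of tail probability $p^{k+1}$, up to an explicit overshoot factor. If the optimal return has probability $\tilde c$, then about $\tilde c^{-1/(k+1)}$ trajectories are necessary and sufficient for the labels to reach it, up to logarithmic and single-step coverage factors. Necessity follows from a maximal inequality for stitched paths that involves neither the horizon nor the number of states. Finally, a clipped expectile pass advances at a speed equal to the expectile of an exponential random variable, again up to overshoot.

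## 1 Introduction

RCSL methods such as Decision Transformer [5] and RvS [6] learn to predict actions from states and returns-to-go (RTGs). Their guarantees depend on *return coverage*, the probability $\tilde c$ that the behavior policy achieves the desired return [4]. This probability can be exponentially small in $H$ even when every state and action is well covered.

Liu et al. [11] proposed R²CSL, which conditions on the best in-distribution RTG. They showed that quantile regression at level $\alpha$ recovers this quantity when $1-\alpha<\tilde c/2$, using a sample size that scales as $\tilde c^{-2}$. They also introduced a multi-step scheme that relabels RTGs backward along each trajectory, and showed that $H-1$ passes with exact maxima give an optimal in-distribution policy.

Neither result measures the benefit of a pass. With exact maxima there is none, as Section 4 explains. A pass matters only when the regression falls short of the maximum, because $\alpha<1$ or because the data are finite. This leads to the question:

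> **How rare a return can $k$ relabeling passes reach?**

Our contributions are the following.

- **Quantile levels multiply.** After $k$ passes at level $1-p$, the conditioning function reaches no return of tail probability below $p^{k+1}$. It reaches every return of tail probability at least $p^{k+1}b^{-k}$, where $b\le1$ is at least the smallest positive action probability.
- **Passes take roots of the sample complexity.** The dependence on return coverage drops to $\tilde c^{-1/(k+1)}$, even though all passes reuse the same data.
- **A horizon-free limit on stitching.** We bound the exponential moments of the best path with $k$ stitches among $N$ trajectories. The exponent $1/(k+1)$ is therefore optimal *on every instance*. The bound loses a logarithmic factor, and we show that such a loss is unavoidable.
- **The speed of expectile regression.** Up to overshoot, a clipped expectile pass increases the negative log-probability that can be reached by $v$, where $v=1+\frac{2\alpha-1}{1-\alpha}e^{-v}$. Even least squares eventually gives an optimal policy. Without clipping, the conditioning function can stay exponentially small forever.

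## 2 Related Work

**Empirical studies of relabeling.** The backward recursion studied here appears in episodic memory methods [10, 12] and in QDT [17]. Reinformer [18] learns a conditioning function by expectile regression. Our clipping step borrows an idea from self-imitation learning [15], which ignores returns below the current value estimate.

**Theoretical studies of RCSL and multi-step backups.** The closest results are those of Brandfonbrener et al. [4] and Liu et al. [11], whose sample sizes are at least linear in $1/\tilde c$. Ma et al. [12] and Wang et al. [16] prove convergence for operators that maximize *expected* multi-step returns over rollout lengths. Relabeling maximizes along each trajectory before regressing, and our results depend on that order. Ghanem and Ghogho [8] prove contraction and bias bounds for expectile backups of fixed length. We know of no earlier two-sided, instance-wise bound on the return reached by $k$ passes.

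**Probabilistic tools.** Our sufficiency proofs adapt an idea from multilevel splitting and subset simulation [2, 7]: factor a rare event along level sets of its conditional probability. Those methods choose levels and restart a simulator at them, whereas relabeling does neither. Lemma B.1 is a discrete form of Doob's maximal identity [14]. Counting switching sequences, as in expert tracking [9], bounds stitched paths at a cost that grows with $H$. Theorem 5.3 removes that cost.

## 3 Problem Formulation

**Reinforcement learning.** We consider a finite episodic MDP with horizon $H$, a fixed initial state $s_1$, deterministic transitions, and deterministic rewards in $[0,1]$. The stage is part of the state. States at stage $H+1$ are terminal, and $S$ is the number of nonterminal states. We write $R_{h,t}=\sum_{j=h}^{t-1}r_j$ and $G=R_{1,H+1}$.

**The offline setting.** The dataset consists of $N$ independent trajectories of a Markov behavior policy $\beta$. A trajectory, history or return is *feasible* if it has positive probability under $\beta$. Let $f^\star$ be the largest feasible return. A *target* is a feasible return $y$, and we put
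$$m(y)=P_\beta(G\ge y),\qquad \tilde c=m(f^\star).$$
This $\tilde c$ is at least the return coverage constant of [11], which is uniform over states.

**Single-step coverage.** Fix a target $y$. For a feasible history $x=(s_1,a_1,\dots,s_h)$, let $W(x)$ be the reward collected so far, and let $M(x)=P_\beta(G\ge y\mid x)$. Define the *overshoot factor*
$$b=\min\{M(x)/M(x') : x'\text{ is a feasible one-step extension of }x,\ M(x')>0\}.$$
Since $M(x)$ is the $\beta$-average of the values $M(x')$, the factor $b$ lies between the smallest positive action probability and $1$. It can be close to $1$. For example, if $y=f^\star$ and the optimal trajectory is unique, then $b$ is the smallest probability of an action on that trajectory.

Let $d(s)$ be the probability that $\beta$ visits $s$. Let $d$ be its minimum over nonterminal states on feasible trajectories with $G\ge y$.

## 4 Multi-Step Relabeling with Regression

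**Why do exact passes achieve nothing?** Because $\beta$ is Markov, joining two feasible trajectories at a shared state gives another feasible trajectory. The exact in-distribution optimal RTG therefore already accounts for every possible stitch. To see the effect of relabeling, we must include the estimator in the analysis.

### 4.1 Algorithm Description

Let $\rho$ be one of the three statistics used in [11]:

- The **maximum** of the support.
- The **quantile** $\rho(X)=\max\{z:P(X\ge z)\ge p\}$, where $p=1-\alpha\in(0,1)$. This is the largest minimizer of the quantile loss.
- The **expectile** $e_\alpha(X)$ [13], where $\alpha\in[1/2,1)$. This is the solution $v$ of $\kappa\,\mathbb E(X-v)_+=\mathbb E(v-X)_+$, with $\kappa=\alpha/(1-\alpha)$.

Start from the labels $g_h^0=R_{h,H+1}$ and the function $f_0(s)=\rho(g^0_h\mid s_h=s)$. Labels and conditioning functions are zero at terminal states. Pass $j\ge1$ computes
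$$g^j_h=r_h+\max\{f_{j-1}(s_{h+1}),\,g^j_{h+1}\},\tag{1}$$
$$f_j(s)=\rho\big(\max\{f_{j-1}(s),\,g^j_h\}\mid s_h=s\big).\tag{2}$$
We write $f_j$ when the conditional laws are those of $P_\beta$, and $\hat f_j$ when they are empirical.

Equation (1) is the relabeling rule of [11]. Both $f_j$ and $g^j$ are nondecreasing in $j$. For the maximum and the quantile, $\rho(\max\{c,X\})=\max\{c,\rho(X)\}$, so induction gives $f_j(s)=\rho(g^j_h\mid s_h=s)$. The *clipping* at $f_{j-1}(s)$ in (2) thus affects only the expectile.

**Algorithm 1 ($k$-pass R²CSL with a carried target).**

1. Run $k$ passes of (1)–(2), and set $y_1=f_k(s_1)$.
2. For $h=1,\dots,H$:
   - Let $g$ be the smallest pass-$k$ label at $s_h$ that is at least $y_h$.
   - Draw $a_h$ from the conditional law of the action given state $s_h$ and label $g$.
   - Set $y_{h+1}=\max\{g-r_h,\ f_k(s_{h+1})\}$.

Inference differs from [11] in two ways. The target is rounded up to an existing label, and it is kept when the conditioning function offers less.

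**Proposition 4.1.** *In both the population and the empirical version, Algorithm 1 is well defined, and its return is surely at least $y_1$.*

A lower bound on $f_k(s_1)$ or $\hat f_k(s_1)$ is therefore also a policy guarantee.

## 5 Finite-Sample Analysis of Multi-Step Relabeling

### 5.1 Warm-up Analysis for Population Quantiles

**Theorem 5.1.** *For the quantile statistic, every $k\ge0$ and every target $y$,*
$$m(y)\ge p^{k+1}b^{-k}\quad\Longrightarrow\quad f_k(s_1)\ge y\quad\Longrightarrow\quad m(y)\ge p^{k+1}.$$

Call $\log(1/m(y))$ the *rarity* of $y$. Each pass buys between $\log(b/p)$ and $\log(1/p)$ units of rarity.

Neither rate can be improved. Suppose the optimal trajectory is unique and each of its actions has probability $b<1$. Each regression then propagates the optimal RTG backward by exactly $\lfloor\log p/\log b\rfloor$ stages. The upper rate is attained at $p=b^n$, and the lower rate is approached as $p\downarrow b^{n+1}$.

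For instance, take $H=1000$ and $b=0.9$. The guarantee of [11] without relabeling requires $1-\alpha<10^{-46}$. With $\alpha=0.99$, exactly 23 passes are needed.

### 5.2 A Sufficient Sample Size

**Theorem 5.2.** *Fix a target $y$, $k\ge0$, $\delta\in(0,1)$ and $0<p\le\frac12\big(b^km(y)\big)^{1/(k+1)}$. Use either the empirical quantile at level $1-p$ or the empirical maximum. If*
$$N\ge\frac{14}{p\,d}\log\frac{(k+2)S}{\delta},$$
*then $\hat f_k(s_1)\ge y$ with probability at least $1-\delta$.*

Take $y=f^\star$ and write
$$n_k=\tilde c^{-1/(k+1)}.$$
With $p=b/(2n_k)$, Algorithm 1 attains $f^\star$ with probability at least $1-\delta$ once
$$N\ge\frac{28\,n_k}{b\,d}\log\frac{(k+2)S}{\delta}.\tag{3}$$
A single pass already reduces the dependence on return coverage to $\tilde c^{-1/2}$.

### 5.3 A Horizon-Free Limit on Stitching

A *stitch* is a change from one dataset trajectory to another at a state they share. Let $V_k$ be the largest return of a path with at most $k$ stitches. Induction on (1)–(2) shows that each pass adds at most one stitch. Hence $\hat f_k(s_1)\le V_k$ for all three statistics, with equality for the maximum.

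There are at most $H^kN^{k+1}$ ways to choose stitch times and trajectory indices. For a fixed choice, the probability that the stitches are valid and produce a given path is at most that path's $P_\beta$-probability. This follows by conditioning stage by stage. Therefore
$$P(V_k\ge y)\le H^kN^{k+1}m(y).\tag{4}$$
This bound leaves open whether a long horizon, with its many stitching opportunities, can substitute for data. Our main theorem shows that it cannot do so for the optimal return.

**Theorem 5.3.** *Let $\theta\in(0,1)$ and $C_\theta=24/(\theta(1-\theta))$. For all $N\ge1$, $k\ge0$ and $\lambda\ge0$,*
$$\mathbb E\,e^{\theta\lambda V_k}\le N\,(C_\theta N)^k\,\big(\mathbb E_\beta\, e^{\lambda G}\big)^\theta.\tag{5}$$
*Consequently, if $n_k\ge e^2$, then*
$$P(V_k=f^\star)\le\frac1{48\log n_k}\left(\frac{131\,N\log n_k}{n_k}\right)^{k+1}.\tag{6}$$

On every instance with $n_k\ge e^2$, reaching $f^\star$ with probability $1/2$ thus requires $N>n_k/(131\log n_k)$. This matches (3) up to logarithms and the factor $1/(bd)$.

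Inequality (5) also limits the expected return. Take $\theta=1/2$ and $K=2(k+1)\log(96N)$. Jensen's inequality gives
$$\mathbb EV_k\le\inf_{\lambda>0}\frac{\log\mathbb E_\beta e^{\lambda G}+K}{\lambda}=\max\{\mathbb E_QG:\ \mathrm{KL}(Q\Vert P_\beta)\le K\},$$
where the equality is the dual formula for entropic value-at-risk [1]. This is an analogue, for stitched returns, of the $\log N$ KL budget of best-of-$N$ sampling [3].

**Corollary 5.4.** *Let $K_N$ be the least $k$ for which the empirical maximum gives $\hat f_k(s_1)=f^\star$ with probability at least $1/2$. Consider any sequence of instances with $N\to\infty$, $\log(1/\tilde c)/\log N\to\infty$ and $\log(2S)/(bd)=N^{o(1)}$. Then*
$$K_N=(1+o(1))\,\frac{\log(1/\tilde c)}{\log N}.$$

For fixed $k$, (6) says that success with probability $1/2$ forces $1/\tilde c=O(N^{k+1}\log^kN)$. At most two of these logarithms can be removed.

**Proposition 5.5.** *For each $k\ge3$ there is $c_k>0$ such that, for every sufficiently large even $N$, some instance has*
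$$P(V_k=f^\star)\ge1/2\qquad\text{and}\qquad 1/\tilde c\ge c_kN^{k+1}\log^{k-2}N.$$

## 6 The Speed of a Pass: Expectile vs. Quantile Regression

The quantile rate $\log(1/p)$ is the $\alpha$-quantile of a standard exponential variable $\xi$. Expectiles obey the corresponding law. Put $\xi_b=(\xi-\log(1/b))_+$ and $v_b=e_\alpha(\xi_b)$. Since $\mathbb E(\xi_b-v)_+=be^{-v}$ for $v\ge0$, the number $v_b$ solves
$$v_b=b+(\kappa-1)\,b\,e^{-v_b}.$$
In particular $v_b\ge b$. Also $v_b\ge v_1-\log(1/b)$, because $\xi_b\ge\xi-\log(1/b)$.

**Theorem 6.1.** *Use the population expectile. Let $y$ be a target of rarity $L>0$, and let $y^-$ be the largest feasible return below $y$.*

*(a) If $(k+1)v_1<L$, then*
$$f_k(s_1)\le y^-+f^\star\exp\left(-\frac{(L-(k+1)v_1)^2}{8\kappa L}\right).$$

*(b) If $kv_b>L$, then*
$$f_k(s_1)\ge y-f^\star\exp\left(-\frac{(kv_b-L)^2}{4\kappa k}\right).$$

The conditioning function thus crosses from $y^-$ to $y$ between roughly $L/v_1$ and $L/v_b$ passes. As $b\to1$, the two speeds coincide and take the following values.

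| $\alpha$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| Rarity per quantile pass | 0.69 | 2.30 | 4.61 | 6.91 |
| Rarity per expectile pass | 1.00 | 2.04 | 3.62 | 5.42 |

Once the error in (b) is below $y-y^-$, Proposition 4.1 gives a return of at least $y$. So for every $\alpha\in[1/2,1)$, finitely many passes give an optimal in-distribution policy. Clipped relabeling and target rounding together overcome the expectile bias identified in [11].

The convergence in Theorem 6.1 needs the clipping.

**Proposition 6.2.** *Consider a chain of $H$ steps in which $\beta$ takes the correct action with probability $b<1$. The last correct action pays $1$, all other rewards are zero, and any mistake leaves the chain permanently. If (2) is replaced by $f_j(s)=e_\alpha(g^j_h\mid s_h=s)$, then for every $k$,*
$$f_k(s_1)\le z^{-H},\qquad z=1+\frac{(1-b)^2}{b(\kappa+1-b)}.$$

## 7 Conclusion

Up to the stated overshoot, coverage and logarithmic terms, a relabeling pass buys a fixed amount of rarity. The amount is $\log\frac1{1-\alpha}$ for quantiles, $e_\alpha(\xi)$ for clipped expectiles, and $\log N$ for empirical maxima.

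The analysis is tabular, assumes deterministic dynamics and Markov behavior, and treats expectiles only at the population level. The impossibility results concern labels and paths with $k$ stitches. They do not restrict full dynamic programming, and a policy may exceed its label by stitching again at test time. For targets below $f^\star$, (5) involves the Chernoff bound on $m(y)$, while (4) involves $m(y)$ itself but depends on $H$. A horizon-free bound in terms of $m(y)$ remains open.

## A Proof of Theorems

All histories below are feasible. For a history $x$ ending at a state $s$ of stage $h$, let $x_h=x,x_{h+1},\dots,x_{H+1}$ be its random extensions under $\beta$. Write
$$M^+=\max_{t>h}M(x_t),\qquad M^*=\max_{t\ge h}M(x_t),\qquad F_j(x)=W(x)+f_j(s).$$
Unrolling (1)–(2) and using the Markov property gives
$$F_0(x)=\rho(G\mid x),\qquad F_j(x)=\rho\Big(\max_{t\ge h}F_{j-1}(x_t)\ \Big|\ x\Big).\tag{7}$$
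At terminal histories, $F_j=G$ and $M=\mathbf 1\{G\ge y\}$.

### A.1 Proof of Proposition 4.1

In the population version, "the data" means all feasible trajectories. Let $\bar g(s)$ be the largest pass-$k$ label at $s$. Labels are nondecreasing across passes, and $\rho$ never exceeds the maximum. Induction on $j$ therefore gives $f_j(s)\le\bar g(s)$ for all $j\le k$.

We claim that $s_h$ occurs in the data and that $y_h\le\bar g(s_h)$. This holds at $h=1$. If it holds at $h$, then the label $g$ exists, and $a_h$ is the action of a data trajectory with that label. By determinism, the agent receives the reward and next state of that trajectory. Equation (1) gives $g-r_h\le\bar g(s_{h+1})$, so the claim holds at $h+1$.

Finally, $y_h\le g\le r_h+y_{h+1}$ and $y_{H+1}\le0$. Summing over $h$ gives $y_1\le\sum_hr_h$. ∎

### A.2 Proof of Theorem 5.1

**Second implication.** We show by induction that $F_j(x)\ge y$ implies $M(x)\ge p^{j+1}$. This is immediate for $j=0$ and at terminal histories. Otherwise, (7) and the induction hypothesis give $P(M^*\ge p^j\mid x)\ge p$. By Lemma B.1, this probability is at most $M(x)/p^j$.

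**First implication.** If $p>b$, the hypothesis gives $m(y)\ge p$, so $f_k(s_1)\ge f_0(s_1)\ge y$.

Assume $p\le b$, and set $\mu_j=p(p/b)^j$. We show that $M(x)\ge\mu_j$ implies $F_j(x)\ge y$. Again this is immediate for $j=0$ and at terminal histories. Otherwise, Lemma B.1 gives
$$P(M^+\ge\mu_{j-1}\mid x)\ge b\cdot(p/b)=p.$$
On that event, some $F_{j-1}(x_t)$ is at least $y$ by the induction hypothesis. Equation (7) now gives $F_j(x)\ge y$. ∎

### A.3 Proof of Theorem 5.2

Let $q=2p\le1$ and $\mu_j=q(q/b)^j$, so that $m(y)\ge\mu_k$. If $q>b$, then $m(y)\ge q$, and by monotonicity it suffices to run the argument with $k=0$. We may thus assume that $k=0$ or $q\le b$.

**Good continuations.** Consider each pair $(j,s)$, with $j\le k$ and $s$ nonterminal, for which some history ending at $s$ has $M\ge\mu_j$. Among these histories choose one, $x_{j,s}$, with the least $W$. Append a continuation from $s$ to $x_{j,s}$. Call the continuation *$j$-good* if the result has $G\ge y$ (when $j=0$) or $M^+\ge\mu_{j-1}$ (when $j\ge1$).

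These definitions do not depend on the dataset. A continuation is $j$-good with probability at least $q$, by the choice of $\mu_0$ when $j=0$ and by Lemma B.1 otherwise. Also $d(s)\ge d$.

**Concentration.** Let $n(s)$ count the trajectories through $s$, and let $n_j(s)$ count those whose continuation is $j$-good. Multiplicative Chernoff bounds give
$$P\big(n_j(s)\le\tfrac23Nd(s)q\big)\le e^{-Ndq/18},\qquad P\big(n(s)\ge\tfrac43Nd(s)\big)\le e^{-Nd/27}.$$
Since $p\le1/2$, both bounds are at most $e^{-Ndp/14}$. There are at most $(k+2)S$ such events. With probability at least $1-\delta$, we therefore have $n_j(s)>p\,n(s)$ for all the pairs considered.

**Induction.** On this event, we claim that every history $x$ ending at $s$ with $M(x)\ge\mu_j$ satisfies $W(x)+\hat f_j(s)\ge y$. The claim is clear at terminal histories.

At a nonterminal $s$, each $j$-good continuation in the data has pass-$j$ label at least $y-W(x_{j,s})$. This holds by definition when $j=0$, and by (1) and the induction hypothesis when $j\ge1$. More than a fraction $p$ of the continuations are $j$-good. Hence, for either statistic,
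$$\hat f_j(s)\ge y-W(x_{j,s})\ge y-W(x).$$
Taking $j=k$ and $x=(s_1)$ completes the proof. ∎

### A.4 Proof of Theorem 5.3

Superscripts $i,i'$ index dataset trajectories. Let $\mathcal G_t$ be generated by all $N$ histories up to their stage-$t$ states. Put $Z(s)=\mathbb E_\beta[e^{\lambda R_{t,H+1}}\mid s_t=s]$ and $D=C_\theta N$.

Let $U^j_t(i)$ be the largest return from stage $t$ of a path that starts on trajectory $i$ and makes at most $j$ stitches, all after stage $t$. We prove by induction on $j$ that, for all $i$ and $t\le H$,
$$\mathbb E\big[e^{\theta\lambda U^j_t(i)}\mid\mathcal G_t\big]\le D^jZ(s^i_t)^\theta.\tag{8}$$
For $j=0$, this is Jensen's inequality.

Let $j\ge1$, and fix $i$, $t$ and $i'\ne i$. Call $u\in\{t+1,\dots,H\}$ a *meeting* if $s^i_u=s^{i'}_u$. Define
$$\Psi_{i'}=\max_{u\text{ a meeting}}\exp\Big(\theta\lambda\big(R^i_{t,u}+U^{j-1}_u(i')\big)\Big),$$
with $\Psi_{i'}=0$ if there is no meeting. Splitting paths according to their first stitch gives
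$$e^{\theta\lambda U^j_t(i)}\le e^{\theta\lambda U^0_t(i)}+\sum_{i'\ne i}\Psi_{i'}.\tag{9}$$

**Step 1: keep only the meetings that give a substantial gain.** Let $T_1$ be the first meeting. Let $T_{n+1}$ be the first meeting $u>T_n$ with
$$\lambda\big(R^i_{T_n,u}-R^{i'}_{T_n,u}\big)>\log3.$$
These are stopping times, and they equal $\infty$ when no such meeting exists.

Every meeting $u$ lies in some interval $[T_n,T_{n+1})$. Since $R^{i'}_{T_n,u}+U^{j-1}_u(i')\le U^{j-1}_{T_n}(i')$, we have
$$\lambda\big(R^i_{t,u}+U^{j-1}_u(i')\big)\le\log3+\lambda\big(R^i_{t,T_n}+U^{j-1}_{T_n}(i')\big).$$

Define the positive martingale $X_u=e^{\lambda R^i_{t,u}}Z(s^i_u)$ for $u\ge t$. Throughout, a process evaluated at time $\infty$ is taken to be zero. Bound the maximum over $n$ by a sum, and apply (8) for $j-1$ on each event $\{T_n=u\}$. The two trajectories share their state at $T_n$, so
$$\mathbb E[\Psi_{i'}\mid\mathcal G_t]\le3D^{j-1}\sum_{n\ge1}\mathbb E[X_{T_n}^\theta\mid\mathcal G_t].\tag{10}$$

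**Step 2: the terms of (10) decay geometrically.** Condition on $\mathcal G_{T_n}$, with $T_n<\infty$. For $u\ge T_n$, put
$$Y_u=\frac{X_u}{X_{T_n}}=e^{\lambda R^i_{T_n,u}}\frac{Z(s^i_u)}{Z(s^i_{T_n})},$$
and define $Y'_u$ in the same way from trajectory $i'$. The trajectories share their state at $T_n$. Hence $Y$ and $Y'$ are independent, identically distributed, positive martingales started at $1$.

Let $\sigma$ be the first $u\in\{T_n+1,\dots,H\}$ with $Y_u/Y'_u\notin[1/3,3]$, or $\infty$ if there is none. At a meeting the factors $Z$ cancel in this ratio, so $\sigma\le T_{n+1}$. The process $Y^\theta$ is a nonnegative supermartingale, and $\sigma$ is symmetric in the two trajectories. Therefore
$$\mathbb EY^\theta_{T_{n+1}}\le\mathbb EY_\sigma^\theta=\mathbb E\,\frac{Y_\sigma^\theta+(Y'_\sigma)^\theta}{2}.$$

Let $\bar Y=(Y+Y')/2$. When $\sigma<\infty$, the values $Y_\sigma$ and $Y'_\sigma$ equal $\bar Y_\sigma(1\pm\epsilon)$ for some $\epsilon\in(1/2,1)$. Every coefficient $\binom{\theta}{2l}$ with $l\ge1$ is negative, so
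$$\frac{(1+\epsilon)^\theta+(1-\epsilon)^\theta}{2}\le1-\frac{\theta(1-\theta)\epsilon^2}{2}\le\gamma:=1-\frac{\theta(1-\theta)}8.$$
The process $\bar Y^\theta$ is also a nonnegative supermartingale. Thus $\mathbb EY^\theta_{T_{n+1}}\le\gamma\,\mathbb E\bar Y_\sigma^\theta\le\gamma$, which means that
$$\mathbb E[X^\theta_{T_{n+1}}\mid\mathcal G_{T_n}]\le\gamma X^\theta_{T_n}.$$

**Step 3: conclusion.** Optional stopping gives $\mathbb E[X^\theta_{T_1}\mid\mathcal G_t]\le Z(s^i_t)^\theta$. Since $3/(1-\gamma)=C_\theta$, the right side of (10) is at most $C_\theta D^{j-1}Z(s^i_t)^\theta$. Now (8) follows from (9), because $1+(N-1)C_\theta D^{j-1}\le D^j$. As $V_k=\max_iU^k_1(i)$, summing (8) over $i$ proves (5).

Apply Markov's inequality to (5) and let $\lambda\to\infty$. Since $\mathbb E_\beta e^{\lambda(G-f^\star)}\to\tilde c$, we obtain
$$P(V_k=f^\star)\le N(C_\theta N)^k\,\tilde c^{\,\theta}.$$
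Choose $\theta=1-1/\log n_k\ge1/2$. Then $C_\theta\le48\log n_k$ and $\tilde c^{\,\theta}=(e/n_k)^{k+1}$. Since $48e<131$, this proves (6). ∎

### A.5 Proof of Corollary 5.4

Let $L=\log(1/\tilde c)$, and fix $\epsilon\in(0,1)$. The choice $k+1=\lceil L/((1-\epsilon)\log N)\rceil$ gives $n_k\le N^{1-\epsilon}$. Since $\tilde c\ge b^H$ and $1/b=N^{o(1)}$, eventually $k\le H\le S$. Hence (3) eventually holds with $\delta=1/2$.

Conversely, if $k+1\le L/((1+\epsilon)\log N)$, then $n_k\ge N^{1+\epsilon}$. For large $N$, the right side of (6) is then at most $1/96$. Letting $\epsilon\to0$ completes the proof. ∎

### A.6 Proof of Proposition 5.5

**The instance.** A *block* has $\ell$ stages, with one state per stage and two equally likely actions paying $1$ and $0$. Place $N$ blocks in series, each followed by a gate state, so that $H=1+N(\ell+1)$. A *corridor* is a private, possibly empty, sequence of states whose only action pays $1$.

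- At $s_1$, with probability $1/2$, the behavior policy receives $0$ and enters block 1.
- For each $j\le N$, with probability $1/(2N)$, it instead takes *entry $j$*. This pays $1$ and leads through a corridor to block $j$.
- At gate $j$, with probability $1/(2N)$, it takes *exit $j$*. This pays $1$ and leads through a corridor to the end.
- Otherwise, at gate $j$ it receives $0$ and moves to the next block, or terminates if $j=N$.

A trajectory has return $f^\star=H$ exactly when it takes some entry $j$, earns $1$ throughout block $j$, and takes exit $j$. Thus $1/\tilde c=4N2^\ell$.

**Routing.** A trajectory crosses all blocks with probability at least $\frac12(1-\frac1{2N})^N\ge\frac14$. So with probability $1-o(1)$, at least $N/5$ trajectories do so.

Call block $j$ *open* if both entry $j$ and exit $j$ occur in the data. A trajectory takes a given exit with probability at least $1/(8N)$. Using half the data for the entry and half for the exit, a block is open with probability at least $(1-e^{-1/4})(1-e^{-1/16})>1/80$. Changing one trajectory changes the number of open blocks by at most $2$. By McDiarmid's inequality, at least $N/100$ blocks are open with probability $1-o(1)$.

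Condition on a routing with both properties. Actions inside blocks remain independent fair coins, which we extend to an infinite sequence for each trajectory and block.

**Crossing a block.** Let $n=k-1\ge2$, and choose the integer $a$ with $2^a\le N/(5n)<2^{a+1}$. Form $n$ disjoint groups, each of $2^a$ trajectories that cross all blocks.

In a given block, let $J_1$ be the longest initial run of ones in group 1. Let $J_2$ be the longest run in group 2 that starts immediately after it, and so on. These lengths are i.i.d. For $z\ge a$,
$$P(J_1=z)\ge2^a\,2^{-z-1}(1-2^{-z})^{2^a-1}\ge\frac{2^{a-z}}{2e}.$$
Put $\ell=na+w$, with an integer $w\ge a$. Then
$$P(J_1+\dots+J_n=\ell)\ge\binom{w+n-1}{n-1}\frac{2^{-w}}{(2e)^n}\ge\frac{a^{n-1}2^{-w}}{(n-1)!\,(2e)^n}.$$
Choose $w$ to be the largest integer for which the last expression is at least $100/N$. Then $2^w=\Theta_k(N\log^{n-1}N)$, so $w\ge a$ for large $N$.

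Blocks are conditionally independent. With conditional probability at least $1-1/e$, some open block is therefore crossed by $n$ runs of ones. Adding its entry and exit gives an optimal path with $n+1=k$ stitches. Finally,
$$1/\tilde c=4N2^{na+w}=\Theta_k\big(N^{k+1}\log^{k-2}N\big).\qquad∎$$

### A.7 Proof of Theorem 6.1

Lemma B.1 gives the following stochastic orderings, conditionally on $x$:
$$\min\{1,M(x)e^{\xi_b}\}\ \le_{\rm st}\ M^*\ \le_{\rm st}\ M(x)e^{\xi}.\tag{11}$$

**Part (a).** For $\eta\in(0,1/2]$, let $A=e_\alpha(e^{\eta\xi})\ge1$. We claim that
$$F_j(x)\le y^-+f^\star A^{j+1}M(x)^\eta.$$
This holds at terminal histories. At other histories, the argument of $\rho$ in (7) is at most $y^-+f^\star A^j(M^*)^\eta$. For $j=0$ this follows from $G\le y^-+f^\star\mathbf 1\{G\ge y\}$, and for $j\ge1$ it follows from the induction hypothesis. The claim now follows from (11) and Lemma B.2.

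Apply Lemma B.2 with $X=1+\eta\xi$ and $Y=e^{\eta\xi}-1-\eta\xi$ to get
$$A\le1+\eta v_1+\frac{\kappa\eta^2}{1-\eta}\le e^{\eta v_1+2\kappa\eta^2}.$$
Put $\Delta=L-(k+1)v_1>0$. Since $v_1\ge1$, we have $k+1\le L$. Therefore
$$f_k(s_1)-y^-\le f^\star e^{-\eta\Delta+2\kappa L\eta^2}.$$
Taking $\eta=\Delta/(4\kappa L)\le1/4$ proves (a).

**Part (b).** For $\eta>0$, let $B=-e_\alpha(-e^{-\eta\xi_b})>0$. Define nonincreasing functions on $[0,1]$ by
$$\phi_j(0)=1,\qquad\phi_j(1)=0,\qquad\phi_j(\mu)=\min\{1,B^j\mu^{-\eta}\}\quad(0<\mu<1).$$
We claim that $F_j(x)\ge y-y\,\phi_j(M(x))$.

If $M(x)=1$, then $F_j(x)\ge F_0(x)\ge y$. If $\phi_j(M(x))=1$, the claim only asserts nonnegativity. These two cases cover $j=0$ and all terminal histories.

In the remaining case, $j\ge1$ and $0<M(x)<1$. The induction hypothesis and (11) give
$$\max_{t\ge h}F_{j-1}(x_t)\ \ge\ y-y\,\phi_{j-1}(M^*)\ \ge_{\rm st}\ y-yB^{j-1}M(x)^{-\eta}e^{-\eta\xi_b}.$$
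The cap at $1$ in (11) is harmless because $\phi_{j-1}(1)=0$. Taking expectiles gives $F_j(x)\ge y-yB^jM(x)^{-\eta}$, which proves the claim.

Apply Lemma B.2 with $X=-e^{-\eta\xi_b}$ and $Y=e^{-\eta\xi_b}-1+\eta\xi_b$. Since $0\le Y\le\eta^2\xi_b^2/2$ and $\mathbb E\xi_b^2\le2$, we get $B\le1-\eta v_b+\kappa\eta^2$. Hence
$$y-f_k(s_1)\le f^\star e^{-\eta(kv_b-L)+\kappa k\eta^2}.$$
Taking $\eta=(kv_b-L)/(2\kappa k)$ proves (b). ∎

### A.8 Proof of Proposition 6.2

Let $J$ satisfy $P(J\ge j)=b^j$ for integers $j\ge0$, and put $Y=z^J\mathbf 1\{J\ge1\}$. We have $1-bz=\kappa(1-b)/(\kappa+1-b)>0$, and
$$\mathbb E(Y-1)_+=\frac{b(z-1)}{1-bz}=\frac{1-b}{\kappa},\qquad\mathbb E(1-Y)_+=1-b.$$
Thus $e_\alpha(Y)=1$.

Off the chain, all values are zero. We show by induction on the pass that the value on the chain with $n$ steps remaining is at most $z^{-n}$. View $J$ as the number of correct actions before the first mistake, continued beyond the horizon.

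The label is $0$ if $J=0$, and it is $1$ if $J\ge n$. If $0<J<n$, it is $0$ initially and at most $z^{-(n-J)}$ in later passes. In every case the label is at most $z^{-n}Y$, so its expectile is at most $z^{-n}$. ∎

## B The Auxiliary Lemmas

**Lemma B.1.** *For every nonterminal history $x$ and every $\mu\in(0,1]$,*
$$b\min\{1,M(x)/\mu\}\le P(M^+\ge\mu\mid x)\le P(M^*\ge\mu\mid x)\le M(x)/\mu.$$

*Proof.* The process $M(x_t)$ is a nonnegative martingale, so the last inequality is Doob's maximal inequality. The middle inequality holds because $M^+\le M^*$.

For the first, let $T$ be the first $t>h$ with $M(x_t)\ge\mu$, or $H+1$ if there is none. In the latter case $M(x_T)=0$, because terminal values are $0$ or $1$. In the former case,
$$M(x_T)\le M(x_{T-1})/b\le\max\{\mu,M(x)\}/b.$$
Optional stopping gives $M(x)\le P(M^+\ge\mu\mid x)\max\{\mu,M(x)\}/b$, as required. ∎

**Lemma B.2.** *On integrable random variables, $e_\alpha$ is monotone in the stochastic order, and $e_\alpha(a+cX)=a+c\,e_\alpha(X)$ for $c\ge0$. If $Y\ge0$, then $e_\alpha(X+Y)\le e_\alpha(X)+\kappa\,\mathbb EY$.*

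*Proof.* The expectile is the unique zero of the strictly decreasing function $v\mapsto\mathbb E\psi(X-v)$, where $\psi(z)=\kappa z_+-(-z)_+$. The first two properties hold because $\psi$ is increasing and positively homogeneous.

The slopes of $\psi$ lie in $[1,\kappa]$. With $v=e_\alpha(X)$, this gives
$$\mathbb E\psi(X+Y-v-\kappa\mathbb EY)\le\mathbb E\psi(X+Y-v)-\kappa\mathbb EY\le\mathbb E\psi(X-v)=0,$$
which proves the last property. ∎
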